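# Differential Privacy with Fading Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dodis, López-Alt, Mironov and Vadhan (CRYPTO'12) proved that low-sensitivity queries can be answered with $\varepsilon$-differential privacy for every $\varepsilon>0$, and with expected error independent of the database size, using coins from a Santha-Vazirani source of any constant bias $\gamma<1$. We ask how far the bias can be pushed. Let the $i$-th coin have bias at most $\gamma_i$, for a known nondecreasing sequence that may tend to 1, and let $H(n)$ be the min-entropy guaranteed for the first $n$ coins.

We show that their conclusion holds *if and only if* $H(n)/\sqrt n\to\infty$. Thus differential privacy survives at entropy rate zero, but fails long before the entropy runs out. If $H(n)=o(\sqrt n)$, then for every fixed $\varepsilon$, however large, a counting query on $N$ rows requires expected error $N^{1-o(1)}$. If $H(n)=\Theta(\sqrt n)$, there is a positive and finite "privacy floor": bounded expected error is achievable for $\varepsilon$ above it and impossible below it.

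Our mechanism replaces arithmetic coding by nested sets of coins, and handles any fixed number of queries jointly. Our lower bound applies to all mechanisms, even if an additive privacy slack of $1/N$ is allowed.

## 1 Introduction

A privacy guarantee depends on the coins used to achieve it. A standard model of unreliable coins is the $\gamma$-Santha-Vazirani (SV) source [SV86], in which an adversary who has seen all earlier bits can give the next bit any bias up to $\gamma$. Such sources admit no deterministic extraction, and they do not suffice for encryption, commitment or secret sharing [MP90, DOPS04].

Dodis, López-Alt, Mironov and Vadhan [DLMV12] discovered that differential privacy [DMNS06] behaves differently. For every $\gamma<1$ they built *accurate and private* mechanisms for low-sensitivity queries. This means that for each $\varepsilon>0$ there is an $\varepsilon$-differentially private mechanism whose expected error does not depend on the size of the database.

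**How Much Bias Can Be Tolerated?** A bias of 1 leaves no randomness, so this result may look like the last word. However, it assumes that the source delivers entropy at a constant rate forever, and it makes use of the assumption: the larger the database, the deeper into the random tape one must go to separate the possible answers. Suppose instead that the generator degrades, or that the attacker gradually learns to predict it. We model this by a nondecreasing sequence of bias bounds $\gamma_1\le\gamma_2\le\cdots$, and call the result a *fading* SV source. Its $i$-th bit is guaranteed min-entropy $h_i=1-\log_2(1+\gamma_i)$, and its first $n$ bits are guaranteed $H(n)=h_1+\dots+h_n$.

**Main Question:** Which fading SV sources admit accurate and private mechanisms?

There are two natural guesses. One is that $H(n)$ must grow linearly, as in [DLMV12]. The other is that $H(n)\to\infty$ suffices, since a mechanism may read as many coins as it likes. Both are wrong.

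**Our Main Result.** Let $\varepsilon^*$ be the infimum of the privacy parameters at which $d$ queries of sensitivity 1 can be answered jointly with bounded expected error. Here $d$ is any constant and, as in [DLMV12], privacy bounds probability ratios by $1+\varepsilon$. We prove (Theorem 5.4) that

$$\frac1{2^\Lambda-1}\;\le\;\varepsilon^*\;\le\;\frac{4\cdot2^\Lambda}{(2^\Lambda-1)^2},\qquad\text{where }\ \Lambda=\liminf_{n\to\infty}h_nH(n).$$

It follows that accurate and private mechanisms exist exactly when $H(n)/\sqrt n\to\infty$. For power laws, the optimal expected error of a counting query on $N$ rows is as follows, with constants depending on $\varepsilon$ and the source.

| Entropy $h_n$ of the $n$-th coin | Optimal expected error |
|---|---|
| $\Theta(n^{-\alpha})$, $0\le\alpha<1/2$ | $O(1)$ for every $\varepsilon$ |
| $(c+o(1))/\sqrt n$, $c>0$ (so $\Lambda=2c^2$) | $O(1)$ for large $\varepsilon$, and $N^{\Omega(1)}$ for small $\varepsilon$ |
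| $\Theta(n^{-\alpha})$, $1/2<\alpha<1$ | $N/2^{\Theta((\log N)^{1/\alpha-1})}$ for every $\varepsilon$ |

The ratio of our two bounds on $\varepsilon^*$ tends to 4 as $\Lambda$ grows. We leave the exact value open, and we do not study running time. The threshold comes from the tail of the error. In the last row of the table the error can still be $O(1)$ with probability $0.99$, but it must be at least $N/2$ with probability $N^{-o(1)}$.

**Why a Square Root?** Fix an output, and consider the set of random tapes that produce it. As the true answer moves away from this output, the set must shrink, and privacy lets it shrink only slowly. Suppose it currently consists of the tapes with a given $n$-bit prefix. The adversary can hit it with probability $2^{-H(n)}$. To shrink it further, we must cut it into pieces that the adversary cannot target. Each piece needs about $\log(1/\varepsilon)$ more bits of entropy, and hence about $\log(1/\varepsilon)/h_n$ more coins. There are thus about $(1/\varepsilon)^{1/h_n}$ pieces, and only one is removed per changed row. The contribution to the expected error is about

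$$2^{-H(n)}\cdot(1/\varepsilon)^{1/h_n},$$

which is small when $h_nH(n)>\log(1/\varepsilon)$. Finally, $h_nH(n)$ is roughly half the derivative of $H(n)^2$.

**The Lower Bound.** This sketch considers only one way of shrinking. A mechanism might spread each set over many prefixes, and rely on the good early coins for privacy. We cannot simply condition on those coins, because conditioning does not preserve differential privacy. Instead, we locate the *last* prefix under which the set is still somewhat dense. From that moment on, the adversary can make the set negligible under all other prefixes at once, so privacy must essentially hold under this one prefix.

**Nested Reserves.** The mechanism of [DLMV12] lays out its outputs as adjacent intervals, using arithmetic coding. For us the time needed to shrink a set grows without bound, so we let different outputs shrink independently of one another. Each output keeps a *reserve* of tapes around a fixed address, namely its binary expansion read backwards. Reserves may lie inside one another, and the *least* accurate candidate wins. The choice of addresses ensures that a reserve loses very little to those inside it.

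**Related Work.** Dodis and Yao [DY15] proved impossibility results for differential privacy with sources less structured than SV sources. Yao and Li [YL18] adapted the approach of [DLMV12] to bias-control limited sources. A separate line of work minimizes the number of perfect coins [CSV25, Ghe25]. We know of no earlier treatment of differential privacy with a bias tending to 1.

We borrow three ideas. The principle that neighboring databases should produce an output on nearly the same tapes is the *consistent sampling* of [DLMV12], and our lexicographic removal of pieces is modeled on their moving intervals. The extreme probabilities of an event under an SV source were characterized by Beigi, Etesami and Gohari [BEG14]. Haslegrave, Sauerwald and Sylvester [HSS20] boost events by a power-mean induction, and our Lemma 2.3 is a variant of that argument which allows signed functions. Lastly, rounding after a common random shift is a standard device [SZ99, Ghe25].

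Two calculations are postponed to Appendix A.

## 2 Fading Sources and Differential Privacy

**Notation.** Logarithms are to base 2, and $\|\cdot\|$ is the $\ell_\infty$ norm. A tape is a sequence $\mathbf r\in\{0,1\}^{\mathbb N}$, and $\mathsf U$ is the uniform distribution on tapes. For a finite string $w$, the *cylinder* $[w]$, of length $|w|$, is the set of tapes beginning with $w$. We abbreviate $\mu(A\mid[w])$ to $\mu(A\mid w)$.

### 2.1 Random Sources

**Definition 2.1** (Fading SV Source)**.** *Let $0\le\gamma_1\le\gamma_2\le\cdots$, with every $\gamma_i<1$. The associated source $\mathcal S$ consists of all distributions on tapes under which, given any values of the first $i-1$ bits, each value of the $i$-th bit has probability at least $p_i=(1-\gamma_i)/2$. We put*

$$h_i=-\log(1-p_i),\qquad H(n)=\sum_{i\le n}h_i,\qquad \Lambda=\liminf_{n\to\infty}h_nH(n)\in[0,\infty].$$

A constant sequence gives the usual source $\mathcal{SV}(\gamma)$. We use the following facts freely.

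- The $h_i$ are nonincreasing, and $p_i\le h_i\le2p_i\le1$.
- Every $\mu\in\mathcal S$ has $\mu([w])\le2^{-H(|w|)}$, and for each $w$ some $\mu$ attains this bound.
- $\mathcal S$ is invariant under XOR with a fixed tape.
- After the first $n$ bits, the adversary may continue with any distribution in $\mathcal{SV}(\gamma_n)$, chosen as a function of those bits.

**Lemma 2.2.** $\Lambda\le\liminf_n H(n)^2/n\le4\Lambda$.

*Proof.* For the first inequality, sum the bounds $H(n)^2-H(n-1)^2\ge h_nH(n)$. For the second, given $n$, let $m=\lceil H(n)/h_n\rceil\ge n$. Then $H(m)\le H(n)+(m-n)h_n\le2H(n)$, so $H(m)^2/m\le4h_nH(n)$. □

The next lemma measures the adversary's power to seek out a set or to avoid it. It is proved in Appendix A.1.

**Lemma 2.3.** *Let $\gamma\in[0,1)$, $p=(1-\gamma)/2$, $h=-\log(1-p)$ and $\ell=\log(1/p)$. Let $g$ be a $\{-1,0,1\}$-valued function of finitely many coins, with uniform mean $\bar g\ge0$.*

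*(a) Some $\mu\in\mathcal{SV}(\gamma)$ has $\mathbb E_\mu g\ge\bar g^{\,h}$.*

*(b) If $g$ is $\{0,1\}$-valued, then some $\mu\in\mathcal{SV}(\gamma)$ has $\mathbb E_\mu g\le\bar g^{\,\ell}$.*

### 2.2 Differential Privacy and Utility

**The Model.** We use the model of [DLMV12], with vector-valued queries. A database is a finite array of rows from a countable set containing 0 and 1. Two databases are neighbors if they have the same length and differ in one row. Let $\mathcal F^d$ be the class of queries $f$ with values in $\mathbb Z^d$ such that $\|f(D)-f(D')\|\le1$ for all neighbors $D,D'$. The *counting query* returns the number of rows equal to 1. A mechanism returns $M(D,f;\mathbf r)\in\mathbb Z^d$, and for fixed $D,f,z$ the event $M(D,f;\mathbf r)=z$ depends on finitely many coins.

**Definition 2.4** (Privacy)**.** *$M$ is $(\varepsilon,\delta)$-private for a class of queries if, for all queries $f$ in the class, all neighbors $D,D'$, all sets $S$ of outputs and all $\mu\in\mathcal S$,*

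$$\Pr_{\mu}[M(D,f)\in S]\le(1+\varepsilon)\Pr_\mu[M(D',f)\in S]+\delta.$$

*When $\delta=0$ we call $M$ $\varepsilon$-private.*

**Definition 2.5** (Utility and Privacy Floor)**.** *$M$ has utility $\rho$ if $\mathbb E_\mu\|M(D,f)-f(D)\|\le\rho$ for all $f$ in the class, all $D$ of all sizes, and all $\mu\in\mathcal S$. The privacy floor $\varepsilon^*$ is the infimum of those $\varepsilon$ for which $\mathcal F^d$ has an $\varepsilon$-private mechanism with finite utility, where $\inf\emptyset=\infty$.*

Thus $\mathcal F^d$ admits accurate and private mechanisms, in the sense of [DLMV12, Definition 2.8], exactly when $\varepsilon^*=0$. Our bounds involve the functions

$$\kappa_-(\varepsilon)=\log(1+1/\varepsilon),\qquad\kappa_+(\varepsilon)=2\log\left(\sqrt{1/\varepsilon}+\sqrt{1+1/\varepsilon}\right),$$

which satisfy $\kappa_-<\kappa_+<\kappa_-+2$.

## 3 Simple Approaches and a Lower Bound

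We first explain why the question does not reduce, in either direction, to the case of constant bias.

**First Attempt.** One might preprocess the source into a $\gamma$-SV source and then apply [DLMV12]. This is impossible whenever $h_n\to0$. Suppose each output bit of the preprocessing depends on finitely many coins. For any $n$ and $k$, some value of the first $k$ output bits has uniform probability at least $2^{-k}$ conditioned on $[0^n]$. By Lemma 2.3(a), the adversary can produce this value with probability at least $2^{-H(n)-kh_n}$. If we choose $n$ large and then $k$ large, this exceeds $((1+\gamma)/2)^k$.

**Second Attempt.** For a lower bound, one might apply Lemma 2.3(a) from the start of the tape. Let $f$ be the counting query, let $D_j=1^j0^{N-j}$, and put

$$A_j=\{\mathbf r:|M(D_j,f;\mathbf r)|<N/2\},\qquad 0\le j\le N.$$

Each $A_j$ depends on finitely many coins. If $M$ is $\varepsilon$-private with utility $\rho>0$ and $N=\lceil8\rho\rceil$, then $\mathsf U(A_0)\ge3/4$ and $\mathsf U(A_N)\le1/4$. Hence $\mathsf U(A_j)-\mathsf U(A_{j+1})\ge1/(2N)$ for some $j$. Privacy gives $\mu(A_j)-\mu(A_{j+1})\le\varepsilon/(1+\varepsilon)$ for every $\mu\in\mathcal S$, so the lemma yields $2N\ge(1+1/\varepsilon)^{1/h_1}$.

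For constant bias and small $\varepsilon$, this matches the utility $O_\gamma(\varepsilon^{-1/h_1})$ of [DLMV12]. But it is only a constant lower bound on $\rho$. To force unbounded error, we need $h_n$ in place of $h_1$.

**General Lower Bound.** The following lemma makes this replacement, at the cost of a factor of about $2^{-H(n)}$ in probability.

**Lemma 3.1.** *Let $n,N\ge1$ and $0<u<1/2$. Write $h=h_n$ and $\ell=\log(1/p_n)$, and suppose that*

$$\left(\frac u{2N}\right)^h>\frac\varepsilon{1+\varepsilon}+2^{H(n)}(u^\ell+\delta).\tag{3.1}$$

*If $M$ is $(\varepsilon,\delta)$-private for the counting query on $N$ rows, then for some database and some $\mu\in\mathcal S$ its error is at least $N/2$ with probability at least $\beta=2^{-H(n)-1}(u/2)^h$.*

*Proof.* Suppose not. Define $A_j$ as above, and let $\pi=2^{-H(n)}$. Then $\mathsf U(A_0)>1-\beta>u$, and $\mu(A_N)<\beta$ for all $\mu\in\mathcal S$.

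For any $w\in\{0,1\}^n$, the adversary can reach $[w]$ with probability $\pi$ and then apply Lemma 2.3(a) to $A_N$. Hence $\pi\cdot\mathsf U(A_N\mid w)^h<\beta$, and so

$$\mathsf U(A_N\mid w)\le u/2\quad\text{for all }w\in\{0,1\}^n.$$

Let $j_0$ be the largest index for which some $v\in\{0,1\}^n$ has $\mathsf U(A_{j_0}\mid v)>u$, and fix such a $v$. This index exists and is less than $N$. Between $j_0$ and $N$ the density under $v$ drops by at least $u/2$. So some $j$ with $j_0\le j<N$ satisfies

$$\mathsf U(A_j\mid v)-\mathsf U(A_{j+1}\mid v)\ge\frac u{2N}.$$

Since $j+1>j_0$, we also have $\mathsf U(A_{j+1}\mid w)\le u$ for every $w\in\{0,1\}^n$.

Define $\mu\in\mathcal S$ as follows.

- The first $n$ bits equal $v$ with probability $\pi$.
- After $v$, follow Lemma 2.3(a) for $g=1_{A_j}-1_{A_{j+1}}$.
- After any other prefix, follow Lemma 2.3(b) for $g=1_{A_{j+1}}$.

Put $a=\mu(A_j\mid v)$ and $a'=\mu(A_{j+1}\mid v)$. Then $a-a'\ge(u/2N)^h$. On the other hand, privacy gives

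$$\pi a\le\mu(A_j)\le(1+\varepsilon)\mu(A_{j+1})+\delta\le(1+\varepsilon)(\pi a'+u^\ell+\delta).$$

Dividing by $(1+\varepsilon)\pi$ and using $a\le1$, we get $a-a'\le\varepsilon/(1+\varepsilon)+(u^\ell+\delta)/\pi$. This contradicts (3.1). □

**Theorem 3.2.** *Suppose $\Lambda<\infty$, $\varepsilon>0$ and $s>\Lambda/\kappa_-(\varepsilon)$. For infinitely many $N$, every $(\varepsilon,N^{-s})$-private mechanism for the counting query on $N$ rows errs by at least $N/2$ with probability at least $N^{-s}$, for some database and some $\mu\in\mathcal S$. If $h_nH(n)$ converges, this holds for all large $N$.*

*Proof.* Since $\Lambda<\infty$, we have $h_n\to0$. Choose $\theta>0$ so that $\kappa=\kappa_-(\varepsilon)-2\theta$ satisfies $s\kappa>\Lambda$. We select pairs $(n,N)$, with both entries tending to infinity, such that

$$\log N\le\kappa/h_n\qquad\text{and}\qquad H(n)\le(\Lambda/\kappa+o(1))\log N.\tag{3.2}$$

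In general, let $n$ run through a sequence along which $h_nH(n)\to\Lambda$, and take $N=\lfloor2^{\kappa/h_n}\rfloor$. If $h_nH(n)$ converges, take every large $N$, together with the least $n$ satisfying the first inequality. The second then follows from $H(n)\le1+(\Lambda+o(1))/h_{n-1}$ and $1/h_{n-1}<(\log N)/\kappa$.

Apply Lemma 3.1 with $u=2^{-\theta/h}$ and $\delta=N^{-s}$. The left side of (3.1) is at least

$$2^{-\theta-h-\kappa}=2^{\theta-h}\cdot\frac{\varepsilon}{1+\varepsilon}.$$

By (3.2), $2^{H(n)}N^{-s}\to0$ and $hH(n)\le\Lambda+o(1)$. Since $\ell\to\infty$, also $2^{H(n)}u^\ell=2^{(hH(n)-\theta\ell)/h}\to0$. So (3.1) eventually holds, and $\beta=2^{-H(n)-1-\theta-h}$ eventually exceeds $N^{-s}$. □

If $H(n)=o(\sqrt n)$, then $h_nH(n)\le H(n)^2/n\to0$, so every $s>0$ is allowed.

**Corollary 3.3.** *If $H(n)=o(\sqrt n)$, then for every fixed $\varepsilon$, every $(\varepsilon,1/N)$-private mechanism for the counting query has worst-case expected error at least $N^{1-o(1)}$.*

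## 4 Shrinking a Set of Coins Privately

Throughout this section, assume $H(n)\to\infty$ and fix $\varepsilon_0>0$. We show how to shrink $[0^n]$ to $[0^{n+1}]$ so that, under every $\mu\in\mathcal S$, each step removes at most $\varepsilon_0$ times the mass that remains.

**Credits.** Define the *credit* of each extension of $0^n$ by

$$R(0^n)=0,\qquad R(w0)=\frac{R(w)}{1-p},\qquad R(w1)=\frac{R(w)+p}{1-p},\qquad\text{where }p=p_{|w|+1}.$$

Let $L(w)$ be the set of tapes in $[0^n]$ whose first $|w|$ bits lexicographically precede $w$. The credit records how much mass an adversary aiming at $[w]$ must spill into $L(w)$.

**Lemma 4.1.** *For all $\mu\in\mathcal S$ and all $w$ extending $0^n$, we have $\mu(L(w))\ge R(w)\,\mu([w])$.*

*Proof.* We use induction on $w$, the case $w=0^n$ being trivial. We have $L(w0)=L(w)$, and $L(w1)$ is the disjoint union of $L(w)$ and $[w0]$. These sets therefore have mass at least $R(w)\mu([w])$ and $(R(w)+p)\mu([w])$, respectively. Each of $[w0]$ and $[w1]$ has mass at most $(1-p)\mu([w])$. □

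**Pieces.** Let $P_n$ be the set of prefix-minimal strings that begin with $0^n1$ and have credit at least $1/\varepsilon_0$. We call them *pieces*. Let $m(n)$ be the least $m>n$ with

$$H(m)-H(n)\ge\log\frac1{\varepsilon_0\,p_{n+1}}.$$

Every $w$ beginning with $0^n1$ has $R(w)\ge p_{n+1}2^{H(|w|)-H(n)}$. So all pieces have length at most $m(n)$, and their cylinders partition $[0^n1]$. Strings with few ones earn credit slowly, but there are few such strings. The next lemma, proved in Appendix A.2, balances these effects.

**Lemma 4.2.** *For every integer $k\ge1$, with $m=m(n)$,*

$$\log|P_n|\le\left(1+\frac1k\right)\frac{\kappa_+(\varepsilon_0)}{h_m}+(k+1)\log(m+1).$$

Put $\tau_n=1+\sum_{i<n}|P_i|$. This measures the time needed to shrink down to $[0^n]$.

**Lemma 4.3.** *(a) If $h_n\to0$, $s>0$ and $s\,\kappa_+(\varepsilon_0)<\Lambda$, then $\log\tau_n\le H(n)/s$ for all large $n$.*

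*(b) If $h_n=\Theta(n^{-\alpha})$ with $0<\alpha<1$, then $\log\tau_n=O(n^\alpha)$.*

*Proof.* (a) Choose $0<\Lambda'<\Lambda$ and $k$ such that $c=(1+1/k)\kappa_+(\varepsilon_0)/\Lambda'$ is less than $1/s$. For large $i$ we have $2p_i\ge h_i\ge\Lambda'/H(i)$. By the minimality of $m=m(n)$, it follows that $H(m)\le H(n)+O(\log H(n))$. Hence

$$1/h_m\le(1+o(1))H(n)/\Lambda'\qquad\text{and}\qquad n<m\le H(m)/h_m=O(H(n)^2).$$

Lemma 4.2 now gives $\log|P_n|\le(c+o(1))H(n)$. Since $H$ increases to infinity and $\log n=o(H(n))$, the same bound holds for $\log\tau_n$.

(b) Here $H(2n)-H(n)=\Omega(n^{1-\alpha})$, so $m(n)\le2n$ for large $n$. Apply Lemma 4.2 with $k=1$ and sum. □

**The Shrinking Chain.** Fix integers $n_0,b\ge1$, and let $K=2^b$. We define sets $C_0\supseteq C_1\supseteq\cdots$. For $t\le K\tau_{n_0}$, put $C_t=[0^{n_0}]$.

For each $n\ge n_0$, we pass from $C_{K\tau_n}=[0^n]$ to $C_{K\tau_{n+1}}=[0^{n+1}]$ by removing the pieces of $P_n$ in decreasing lexicographic order, allotting $K$ steps to each. A piece shorter than $b$ is split into its extensions of length $b$, which are removed one per step. Any other piece is removed in a single step. Unused steps change nothing.

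**Lemma 4.4.** *For every $t\ge0$:*

*(a) $C_t\setminus C_{t+1}$ is empty or is a cylinder of length at least $b$;*

*(b) $\mu(C_t)\le(1+\varepsilon_0)\mu(C_{t+1})$ for all $\mu\in\mathcal S$;*

*(c) $[0^{n+1}]\subseteq C_{t+1}\subseteq C_t\subseteq[0^n]$ for some $n\ge n_0$.*

*Proof.* Parts (a) and (c) hold by construction. If step $t$ removes all or part of the piece $w$, then $L(w)\subseteq C_{t+1}$. Lemma 4.1 gives $\mu([w])\le\varepsilon_0\,\mu(L(w))$, which proves (b). □

## 5 Accurate and Private Mechanisms Above the Threshold

We now run one copy of the chain for each possible output, all on the same tape. We keep the assumptions and notation of Section 4.

**Addresses and Reserves.** The outputs are grid points $Kj$ with $j\in\mathbb Z^d$. The *address* $\mathbf x(j)$ is the tape that lists the least significant bits of the $d$ coordinates of $j$, then their second bits, and so on. Negative integers are written in two's complement. Thus $\mathbf x(j)$ and $\mathbf x(j')$ agree in their first $di$ bits if and only if $j\equiv j'\pmod{2^i}$.

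When the true answer is $y$, the *distance* and the *reserve* of $j$ are

$$t_j(y)=\|y-Kj\|,\qquad B_j(y)=\mathbf x(j)\oplus C_{t_j(y)}.$$

**The Mechanism.** For a query $f\in\mathcal F^d$ and databases of $N$ rows, let $J=\{j:\|Kj-f(0^N)\|\le N+K\}$. This finite set is the same for neighboring databases. It indexes every grid point within distance $K$ of a possible true answer.

> **Mechanism $M(D,f;\mathbf r)$.** Let $y=f(D)$.
>
> 1. If $\mathbf r\in B_j(y)$ for some $j\in J$, choose such a $j$ with the *largest* $t_j(y)$, breaking ties by a fixed order, and output $Kj$.
> 2. Otherwise, read the first $b$ bits of $\mathbf r$ as an integer $e\in\{0,\dots,K-1\}$. Output $K\lfloor(y+(e,\dots,e))/K\rfloor$, rounding each coordinate.

The mechanism reads finitely many coins on each input. Its error is less than $K$ in Step 2, and never exceeds $2N+K$.

**Distant Reserves.** Privacy and utility both rest on one estimate. For $i,k\ge0$, define

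$$\nu(i)=\max\{n:\tau_n\le2^i\},\qquad\eta(k)=\sum_{i\ge k}2^{H(d(i+2))-H(\nu(i))}.$$

These quantities do not depend on $n_0$, $b$ or $N$. Let $F_k(y)$ be the union of the reserves $B_j(y)$ with $j\in J$ and $t_j(y)\ge K2^k$.

**Lemma 5.1.** *For all $\mu\in\mathcal S$ and all strings $v$ with $|v|\le d(k+2)$, we have $\mu(F_k(y)\mid v)\le\eta(k)$. In particular, $\Pr_\mu[\|M(D,f)-y\|\ge K2^k]\le\eta(k)$.*

*Proof.* Fix $i\ge k$, and consider the indices $j$ with $K2^i\le t_j(y)<K2^{i+1}$. We show that the union of their reserves has conditional probability at most the $i$-th term of $\eta(k)$. This is trivial if $\nu(i)<d(i+2)$, so assume otherwise.

Any two of these indices differ by less than $2^{i+2}$ in every coordinate. Their addresses therefore have distinct prefixes of length $d(i+2)$. Also $t_j(y)\ge K\tau_{\nu(i)}$, so every tape in $B_j(y)$ agrees with $\mathbf x(j)$ in its first $\nu(i)$ bits.

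Consequently, once the first $d(i+2)$ coins are fixed, at most one of these reserves can still be hit. Hitting it prescribes all further coins up to position $\nu(i)$, and so has probability at most $2^{H(d(i+2))-H(\nu(i))}$. Average over the extensions of $v$, and sum over $i$.

For the last claim, take $v$ empty and note that an error of at least $K2^k$ implies $\mathbf r\in F_k(y)$. □

**Privacy.** We now choose the parameters $n_0$ and $b$.

**Lemma 5.2.** *Let $\varepsilon>\varepsilon_0$, and suppose that $\eta(\lfloor n/d\rfloor-1)=o(p_{n+1})$ as $n\to\infty$. Then there are $n_0$ and $b$, independent of $N$ and $f$, for which $M$ is $\varepsilon$-private for $\mathcal F^d$.*

*Proof.* Choose $\xi\in(0,1)$ with $(1+\varepsilon_0+\xi)/(1-\xi)\le1+\varepsilon$. Choose $n_0\ge d$ such that

$$\eta(\lfloor n/d\rfloor-1)\le\xi p_{n+1}\quad\text{for all }n\ge n_0.\tag{5.1}$$

Since $\eta(k)\to0$ and $H(b)\to\infty$, we can then choose $k_1$, and after it $b$, such that

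$$\eta(k_1)+\left(d+2^{d(k_1+1)}\right)2^{-H(b)}\le\xi\,p_1\cdots p_{n_0}.\tag{5.2}$$

Fix $\mu\in\mathcal S$, an index $j\in J$, and the true answers $y,y'$ on two neighboring databases. Let $T$ be the set of tapes on which the output for $y$ is $Kj$. Let $E\subseteq T$ be the tapes on which this happens in Step 2, and let $B=B_j(y)$. Define $T',E',B'$ likewise for $y'$. We must show that $\mu(T)\le(1+\varepsilon)\mu(T')$.

*The reserve changes slowly.* The distances $t_j(y)$ and $t_j(y')$ differ by at most 1. Lemma 4.4(b) and invariance under XOR give

$$\mu(B)\le(1+\varepsilon_0)\mu(B').\tag{5.3}$$

*The output keeps most of its reserve.* Apply Lemma 4.4(c) with $t=t_j(y')$ to obtain $n\ge n_0$. Let $v$ be the first $n$ bits of $\mathbf x(j)$, and let $k=\lfloor n/d\rfloor-1$. Then $B'\subseteq[v]$ and $\mu(B')\ge p_{n+1}\mu([v])$.

Suppose $\mathbf r\in B'\setminus T'$. Then $\mathbf r\in B_{j'}(y')$ for some $j'\ne j$ in $J$ with $t_{j'}(y')\ge t$. Since $C_{t_{j'}(y')}\subseteq C_t\subseteq[0^n]$, the address of $j'$ also begins with $v$. Hence $j'\equiv j\pmod{2^{k+1}}$, and

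$$K2^{k+1}\le\|Kj-Kj'\|\le t+t_{j'}(y')\le2t_{j'}(y').$$

So $\mathbf r\in F_k(y')\cap[v]$. As $n\le d(k+2)$, Lemma 5.1 and (5.1) give $\mu(B'\setminus T')\le\eta(k)\mu([v])\le\xi\mu(B')$. The sets $B'$ and $E'$ are disjoint, so

$$\mu(T')\ge(1-\xi)\mu(B')+\mu(E').\tag{5.4}$$

*The reserve absorbs the changes in Step 2.* We claim that

$$\mu(E\setminus E')\le\xi\mu(B').\tag{5.5}$$

We may assume $E\neq\emptyset$. Then $t_j(y)<K$ and $t_j(y')\le K$. So $B'$ is a full cylinder of length $n_0$, and $\mu(B')\ge p_1\cdots p_{n_0}$. A tape in $E\setminus E'$ falls into at least one of three cases.

1. Its shift $e$ rounds $y$ and $y'$ differently. Each coordinate accounts for at most one value of $e$, so these tapes have mass at most $d\,2^{-H(b)}$.
2. It lies in $F_{k_1}(y')$. These tapes have mass at most $\eta(k_1)$.
3. It lies in $B_{j'}(y')\setminus B_{j'}(y)$ for some $j'$ with $t_{j'}(y')<K2^{k_1}$. There are at most $2^{d(k_1+1)}$ such indices. By Lemma 4.4(a), each contributes mass at most $2^{-H(b)}$.

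Thus (5.5) follows from (5.2).

Finally, $T\subseteq B\cup E$. By (5.3), (5.5) and (5.4),

$$\mu(T)\le(1+\varepsilon_0+\xi)\mu(B')+\mu(E')\le(1+\varepsilon)\mu(T').\qquad\square$$

**Utility.** It remains to estimate $\eta$. The outcome is a counterpart of Theorem 3.2, with $\kappa_+$ in place of $\kappa_-$.

**Theorem 5.3.** *Let $\mathcal S$ be a fading SV source, let $d\ge1$, and let $\varepsilon,s>0$ satisfy $s\,\kappa_+(\varepsilon)<\Lambda$. Then there are an $\varepsilon$-private mechanism $M$ for $\mathcal F^d$ and a constant $c$ such that, for all $D$, $f\in\mathcal F^d$, $\mu\in\mathcal S$ and $t\ge1$,*

$$\Pr_\mu[\|M(D,f)-f(D)\|\ge t]\le c\,t^{-s}.$$

*Proof.* If $h_n$ does not tend to 0, replace it by $\min(h_n,n^{-1/4})$. This enlarges the source and keeps $\Lambda=\infty$. So we may assume $h_n\to0$. Since $\Lambda>0$, we have $H(n)\to\infty$.

Choose $\varepsilon_0<\varepsilon$ and $s'>s$ with $s'\kappa_+(\varepsilon_0)<\Lambda$. Because $\tau_{\nu(i)+1}>2^i$, Lemma 4.3(a) gives $H(\nu(i))\ge s'i-1$ for large $i$. Also $H(d(i+2))=o(i)$. Therefore $\eta(k)=O(2^{-sk})$.

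Meanwhile $p_n=\Omega(1/H(n))=\Omega(1/n)$, so Lemma 5.2 applies and gives privacy. Lemma 5.1 gives the tail bound. □

We can now answer the Main Question.

**Theorem 5.4.** *For every fading SV source and every $d\ge1$,*

$$\frac1{2^\Lambda-1}\le\varepsilon^*\le\frac{4\cdot2^\Lambda}{(2^\Lambda-1)^2},$$

*where both bounds are read as $\infty$ if $\Lambda=0$, and as $0$ if $\Lambda=\infty$. In particular, $\mathcal F^d$ admits accurate and private mechanisms if and only if $H(n)/\sqrt n\to\infty$. Moreover, $0<\varepsilon^*<\infty$ if and only if $0<\liminf_n H(n)/\sqrt n<\infty$.*

*Proof.* If $\varepsilon$ is below the lower bound, then $\kappa_-(\varepsilon)>\Lambda$. Theorem 3.2 applies with some $s<1$ to the counting query, placed in the first coordinate. The expected error is then at least $N^{1-s}/2$ for infinitely many $N$.

If $\varepsilon$ is above the upper bound, then $\kappa_+(\varepsilon)<\Lambda$. Theorem 5.3 applies with some $s>1$, and summing its tail bound gives finite utility.

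The remaining claims follow from Lemma 2.2. □

Theorems 3.2 and 5.4 give the first two rows of the table in the introduction. The third row follows from the same mechanism and the same lower bound.

**Corollary 5.5.** *Let $h_n=\Theta(n^{-\alpha})$ with $1/2<\alpha<1$, and fix $\varepsilon>0$. The optimal worst-case expected error of an $\varepsilon$-private mechanism for the counting query on $N$ rows is $N/2^{\Theta((\log N)^{1/\alpha-1})}$. The upper bound is attained by a mechanism whose error is $O(1)$ with probability $0.99$.*

*Proof.* Take $\varepsilon_0=\varepsilon/2$. By Lemma 4.3(b), $\nu(i)=\Omega(i^{1/\alpha})$. So $H(\nu(i))=\Omega(i^{1/\alpha-1})$, which dominates $H(i+2)=O(i^{1-\alpha})$. Hence $\eta(k)\le2^{-\Omega(k^{1/\alpha-1})}$ for large $k$, and Lemma 5.2 gives privacy.

By Lemma 5.1, the error is $O(1)$ with probability $0.99$, and it exceeds $\sqrt N$ with probability at most $2^{-\Omega((\log N)^{1/\alpha-1})}$. Since the error is always $O(N)$ and $1/\alpha-1<1$, the upper bound follows.

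For the lower bound, note that $h_nH(n)\to0$. For every large $N$, the proof of Theorem 3.2 uses $n=O((\log N)^{1/\alpha})$. It yields error at least $N/2$ with probability $\Omega(2^{-H(n)})$, and $H(n)=O((\log N)^{1/\alpha-1})$. □

## References

[BEG14] Salman Beigi, Omid Etesami, and Amin Gohari. Deterministic randomness extraction from generalized and distributed Santha-Vazirani sources. arXiv:1412.6641, 2014.

[CSV25] Clément L. Canonne, Francis E. Su, and Salil P. Vadhan. The randomness complexity of differential privacy. In *ITCS*, 2025.

[DLMV12] Yevgeniy Dodis, Adriana López-Alt, Ilya Mironov, and Salil Vadhan. Differential privacy with imperfect randomness. In *CRYPTO*, 2012. Full version: IACR ePrint 2012/435.

[DMNS06] Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[DOPS04] Yevgeniy Dodis, Shien Jin Ong, Manoj Prabhakaran, and Amit Sahai. On the (im)possibility of cryptography with imperfect randomness. In *FOCS*, 2004.

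[DY15] Yevgeniy Dodis and Yanqing Yao. Privacy with imperfect randomness. In *CRYPTO*, 2015.

[Ghe25] Surendra Ghentiyala. Efficient derandomization of differentially private counting queries. arXiv:2510.16959, 2025.

[HSS20] John Haslegrave, Thomas Sauerwald, and John Sylvester. Time dependent biased random walks. arXiv:2006.02475, 2020.

[MP90] James L. McInnes and Benny Pinkas. On the impossibility of private key cryptography with weakly random keys. In *CRYPTO*, 1990.

[SV86] Miklos Santha and Umesh V. Vazirani. Generating quasi-random sequences from semi-random sources. *J. Comput. Syst. Sci.*, 33(1):75–87, 1986.

[SZ99] Michael Saks and Shiyu Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *J. Comput. Syst. Sci.*, 58(2):376–403, 1999.

[YL18] Yanqing Yao and Zhoujun Li. Differential privacy with bias-control limited sources. *IEEE Trans. Inf. Forensics Secur.*, 2018.

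## A Proofs

### A.1 Proof of Lemma 2.3

(a) Let $q=1/h\ge1$, so that $(1-p)^q=1/2$. Define the increasing function $\psi$ by $\psi(x)=x^q$ on $[0,1]$ and $\psi(x)=x$ on $[-1,0]$. We claim that for $1\ge a\ge b\ge-1$ and $x=(1-p)a+pb$,

$$\psi(x)\ge\frac{\psi(a)+\psi(b)}2.\tag{A.1}$$

**Case 1:** $x\le0$. Then $\psi(x)=x\ge(a+b)/2$, and $\psi(z)\le z$ for all $z\in[-1,1]$.

**Case 2:** $x>0$ and $b\ge0$. The function $z\mapsto((1+z^q)/2)^{1/q}$ is convex, and it agrees with $1-p+pz$ at $z=0$ and $z=1$. So it is at most $1-p+pz$ on $[0,1]$. Take $z=b/a$.

**Case 3:** $x>0>b$. The tangent to $z\mapsto z^q$ at $(1-p)a$ gives

$$x^q\ge\frac{a^q}2+\frac{qp}{1-p}\,a^{q-1}\cdot\frac b2\ge\frac{a^q+b}2.$$

The last step uses $b<0$ and $qp/(1-p)=(2^h-1)/h\le1$.

This proves (A.1). Now let $W(g)$ be the maximum of $\mathbb E_\mu g$ over $\mathcal{SV}(\gamma)$. We show that $\psi(W(g))\ge\bar g$, whatever the sign of $\bar g$, by induction on the length of the prefix on which $g$ depends. Equality holds for the constants $-1,0,1$. Otherwise, let $a\ge b$ be the values of $W$ on the two restrictions of $g$ obtained by fixing the first coin. Then $W(g)=(1-p)a+pb$, and (A.1) completes the induction. When $\bar g\ge0$, we conclude that $W(g)\ge\bar g^{\,h}$.

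(b) We use the same induction, the constants 0 and 1 being trivial. Let $a\ge b$ be the uniform means of the two restrictions. The adversary gives probability $p$ to the first, and so achieves expectation at most $pa^\ell+(1-p)b^\ell$.

Since $\ell\ge1$, the function $z\mapsto(p+(1-p)z^\ell)^{1/\ell}$ is convex. It agrees with $(1+z)/2$ at $z=0$ and $z=1$. Hence $pa^\ell+(1-p)b^\ell\le((a+b)/2)^\ell$. □

### A.2 Proof of Lemma 4.2

We need the elementary inequality

$$2^{-z}+2^{-1/z}\le1\qquad(z>0).\tag{A.2}$$

With $x=2^{-z}$, it says that $\ln x\cdot\ln(1-x)\le(\ln2)^2$. The left side is symmetric about $1/2$, and its derivative has the sign of $(1-x)\ln(1-x)-x\ln x$. This last function is concave on $[0,1/2]$ and vanishes at both ends, so it is nonnegative there. The maximum is therefore at $x=1/2$, which proves (A.2).

Write $p=p_m$, $h=h_m$ and $\lambda=(1+1/k)/h$. Define

$$\Phi(R)=2\log\left(\sqrt R+\sqrt{R+1}\right),\qquad\sigma(R)=\sqrt{\frac R{R+1}}.$$

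Both functions are increasing, and $\Phi'(R)=1/(\ln2\cdot\sqrt{R(R+1)})$. Give each string $w$ the weight $\omega(w)=2^{-\lambda\Phi(R(w))}\le1$. We claim that

$$\omega(w0)+\omega(w1)\le\omega(w)\qquad\text{whenever }|w|<m\text{ and }R(w)\ge kp.\tag{A.3}$$

Let $R=R(w)$ and $z=\sigma(R)$. Since $h_{|w|+1}\ge h$, the definition of credit gives

$$R(w0)\ge2^hR,\qquad R(w1)\ge R_1:=2^h(R+1)-1.$$

The derivative of $x\mapsto\Phi(2^xR)$ is $\sigma(2^xR)$, which is at least $z$ for $x\ge0$. Hence $\Phi(R(w0))-\Phi(R)\ge hz$, and $\omega(w0)\le2^{-z}\omega(w)$.

The derivative of $x\mapsto\Phi(2^x(R+1)-1)$ is $1/\sigma(2^x(R+1)-1)$, which is at least $1/\sigma(R_1)$ on $[0,h]$. Moreover,

$$\sigma(R_1)^2=\frac{R+p}{R+1}\le\left(1+\frac1k\right)z^2,$$

so $\sigma(R_1)\le(1+1/k)z$. Hence $\Phi(R(w1))-\Phi(R)\ge1/(\lambda z)$, and $\omega(w1)\le2^{-1/z}\omega(w)$. Now (A.3) follows from (A.2).

The pieces are the leaves of a full binary tree rooted at $0^n1$, so their number is one more than the number of internal nodes. An internal node has length less than $m$ and credit less than $1/\varepsilon_0$. Its weight is therefore at least $2^{-\lambda\kappa_+(\varepsilon_0)}$.

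Group the internal nodes by their length and by the positions of their first $k$ ones (or of all their ones, if there are fewer than $k$). There are at most $m(m+1)^k$ groups.

- A group whose members have fewer than $k$ ones has a single member.
- In any other group, the members share the prefix ending at their $k$-th one. Each one adds at least $p$ to the credit, and credit never decreases. So (A.3) applies to this prefix and to all its extensions of length less than $m$. The group thus has total weight at most 1, and hence at most $2^{\lambda\kappa_+(\varepsilon_0)}$ members.

Altogether $|P_n|\le(m+1)^{k+1}2^{\lambda\kappa_+(\varepsilon_0)}$, as required. □
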